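# Optimal Regret of Multi-Task Gaussian Process Bandits with Persistent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trading signals change little from one child order to the next. We determine what this persistence costs a contextual bandit. The rewards are drawn from a multi-task Gaussian process with Matérn smoothness $\nu$, the contexts are samples of an $m$-dimensional Ornstein–Uhlenbeck process, and the trading window contains $T$ decisions and $M$ mean-reversion times. For all $m$, $\nu$, and $M$, we find the optimal Bayesian regret up to logarithmic factors. The upper confidence bound rule attains it with no knowledge of the signal dynamics. For slow signals and $\nu\ge1$, the rate is $T^{(\nu+1)/(4\nu)}$ in every dimension $m\ge2$. For $m\ge3$ and $\nu>m/2$, the hardest signals have intermediate speed: they cost $T^{(\nu+m-1)/(4\nu+m-2)}$, polynomially more than either slow or fast signals. A likelihood ratio test preserves these rates under regime shifts with probability tending to one.

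**Keywords:** Gaussian processes, contextual bandits, persistent signals, regret lower bounds, change point detection

## 1 Introduction

A broker who times or places child orders learns from her own trades which action suits which market conditions. Cartea, Drissi, and Palmari (2025) model this tactical layer as a contextual bandit whose reward function is drawn from a multi-task Gaussian process (MTGP). Their algorithm, MTGP-LR, combines an upper confidence bound (UCB) rule with a likelihood ratio (LR) test for regime shifts. Their stationary regret bound holds for any sequence of contexts. For $m$ features and a Matérn kernel of smoothness $\nu$, it has order $T^{(\nu+m)/(2\nu+m)}$ up to logarithms.

The contexts in their order timing experiment are special. They are Ornstein–Uhlenbeck (OU) signals, sampled a thousand times in less than one mean-reversion time. This raises a question that the general bound cannot address: is a slow signal easier or harder to learn from than a fast one? A slow signal visits little of the feature space, so there is less to learn. However, it reaches each decision boundary from one side and then lingers where the best action is most in doubt.

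In this paper, we answer the question for every speed, dimension, and smoothness. Theorems 1 and 2 give matching upper and lower bounds on the Bayesian regret, and the optimal rate is always polynomially below $T^{(\nu+m)/(2\nu+m)}$. There are three main consequences.

1. For slow signals, features beyond the second do not change the regret exponent.
2. For at least three features and sufficiently smooth rewards, signals of intermediate speed are polynomially harder than both slow and fast ones.
3. Bandit feedback costs at most logarithmic factors for fast signals, but it can cost a polynomial factor for persistent ones.

Theorem 3 extends the upper bound to regime-switching markets. It needs neither forced exploration nor an assumption on the drift of the LR statistic.

**Literature review** Bounds of order $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximal information gain, are due to Srinivas et al. (2010) and, with contexts, to Krause and Ong (2011). See Janz et al. (2026) for the order of $\gamma_T$, and Ma and Scarlett (2026) for worst-case lower bounds. Iwazaki (2025) obtains regret close to $\sqrt T$ in Bayesian optimisation by localising the information gain. Our counting lemma combines the partitions of Janz et al. (2020), the count of uncertain rounds in Cai et al. (2021), and the delayed posteriors of Desautels et al. (2014).

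The closest fast rates assume independent contexts and a margin condition; see Goldenshluger and Zeevi (2013), Perchet and Rigollet (2013), and Hu et al. (2022). The exponent $m/(2\nu+m)$ at the fast end of our formula is the minimax exponent of Hu et al. (2022) for margin parameter one. They assume that decision regions are regular, whereas we derive the required geometry from the prior. For dependent data, Slivkins (2014) adapts to the geometry of the arriving contexts under a Lipschitz condition, and Guo et al. (2026) treat path-dependent contexts. Slivkins and Upfal (2008) and Krishnamurthy and Gopalan (2021) study slowly moving rewards without features. These works do not give the optimal regret as a function of signal speed.

For piecewise stationary kernel bandits with $\ell$ regimes, Gerogiannis et al. (2026) obtain regret of order $\sqrt{\ell T\gamma_T}$ with forced exploration. Komiyama et al. (2021) show that forced exploration can be avoided when all arms change together, and Theorem 3 uses the same principle.

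Section 2 sets out the model, Section 3 treats stationary markets, and Section 4 treats regime shifts. All proofs are in the appendices.

## 2 The tactical layer with persistent signals

### 2.1 Features and rewards

The features follow a stationary OU process in $\mathbb R^m$,
$$dX_u=-\Theta X_u\,du+\Sigma\,dW_u,$$
where the eigenvalues of $\Theta$ have positive real parts and $\Sigma$ is invertible. The broker takes $T$ decisions during $[0,M]$, where $1\le M\le T$. We write
$$n=T/M,\qquad x_t=X_{t/n}.$$
Thus, $n$ is the number of decisions over which a signal persists. We call the signals *slow* when $M=1$ and *fast* when $M=T$.

There are $N\ge2$ actions. The reward function $f$ is a centred MTGP with covariance $K^{\mathcal A}_{a,a'}\,k^{\mathcal X}(x,x')$. The matrix $K^{\mathcal A}$ is positive definite. The kernel $k^{\mathcal X}$ is Matérn with smoothness $\nu>0$, so its spectral density is comparable to $(1+|\xi|)^{-2\nu-m}$.

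At round $t$, the broker sees $x_t$, selects $a_t$, and observes $y_t=f(a_t,x_t)+\varepsilon_t$, where the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The features, the reward function, and the noise are independent. The prior and $\sigma$ are known. The regret is
$$R(T)=\sum_{t\le T}r_t,\qquad r_t=\max_a f(a,x_t)-f(a_t,x_t).$$

### 2.2 The UCB rule and notation

Let $\vartheta_t$ and $\varphi_t$ be the posterior mean and standard deviation after $t$ rounds. For $t\le0$, they refer to the prior. The UCB rule is
$$a_t\in\arg\max_a\big\{\vartheta_{t-1}(a,x_t)+\beta_t^{1/2}\varphi_{t-1}(a,x_t)\big\}.\tag{1}$$

Throughout, $L=\log T$ and $T$ is large. Positive constants $c,C$ may depend on the model, but not on $T$, $M$, or the scales introduced below. We write $A\lesssim B$ if $A\le L^CB$. An event is *negligible* if its probability decays faster than every power of $T$.

## 3 Optimal regret in stationary markets

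### 3.1 Matching bounds

For $0<h\le1$, define
$$V(h)=\min\{Mh^{-2},\,h^{-m}\},\qquad \Gamma(h)=\max\Big\{1,\ \min\{h^{1-\nu},\,h^{1+\nu}\sqrt n\}\Big\},$$
and let
$$\Psi(T,M)=\max_{0<h\le1}\ \min\big\{Th^{2\nu},\ V(h)\,\Gamma(h)\big\}.\tag{2}$$

**Theorem 1.** *Let $(\beta_t)$ be deterministic with $24L\le\beta_t\lesssim1$. For every $m\ge1$, $\nu>0$, and $M\in[1,T]$, the rule (1) satisfies $\mathbb E[R(T)]\lesssim\Psi(T,M)$.*

**Theorem 2.** *Every policy satisfies $\mathbb E[R(T)]\gtrsim\Psi(T,M)$, even if it knows the entire path $X$ in advance.*

The proofs are in Appendices B.1 and B.2. The schedule $\beta_t$ of Cartea et al. (2025), with confidence parameter $T^{-12}$, satisfies the condition of Theorem 1.

To interpret (2), take $\nu>1$ and $\epsilon=h^\nu$. In a cell of diameter $h$, each reward has a component of size $\epsilon$ that distant data do not reveal. Learning it takes $\epsilon^{-2}$ observations. The features visit about $V(h)$ cells, and a fraction $h$ of these meet a decision boundary.

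In such a cell, the broker can sample the doubtful action where it is worse by $\epsilon$, at total cost $1/\epsilon$. Alternatively, she can wait for the signal to carry her to where that action is best. Her first $\epsilon^{-2}$ observations there spread over a distance $\rho=\min\{h,1/(\epsilon\sqrt n)\}$. A fraction $\epsilon/\rho$ of them fall where the ranking is in doubt, so waiting costs $1/\rho$. Taking the cheaper option in each cell gives $V(h)\Gamma(h)$. The cap $Th^{2\nu}$ is the cost of losing every near-tie.

### 3.2 Slow, fast, and intermediate signals

**Corollary 1.** *Up to logarithmic factors, the optimal Bayesian regret is as follows.*

*(i) For $M=1$ and $m\ge2$, it is $T^{1/(\nu+1)}$ if $\nu\le1$, and $T^{(\nu+1)/(4\nu)}$ if $\nu\ge1$. For $M=1$ and $m=1$, it is $T^{\max\{1/4,\,1/(2\nu+1)\}}$.*

*(ii) For $M=T$, it is $T^{m/(2\nu+m)}$. If $\nu\le m/2$, no other speed is harder.*

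*(iii) If $m\ge3$ and $\nu>m/2$, its maximum over $M$ is*
$$T^{\frac{\nu+m-1}{4\nu+m-2}},\qquad\text{attained at}\quad M=T^{\frac{m-2}{4\nu+m-2}}.$$
*This exponent is strictly larger than those in (i) and (ii).*

For a proof, see Appendix B.3. Table 1 evaluates the exponents.

| $(m,\nu)$ | Slow | Hardest speed | Fast | Bound $\sqrt{T\gamma_T}$ |
|---|---|---|---|---|
| $(3,5/2)$ | 0.350 | 0.409 | 0.375 | 0.688 |
| $(3,7/2)$ | 0.321 | 0.367 | 0.300 | 0.650 |
| $(6,13/2)$ | 0.288 | 0.383 | 0.316 | 0.658 |
| $(20,5/2)$ | 0.350 | 0.800 | 0.800 | 0.900 |

Table 1: Exponents of $T$ in the optimal regret and in the information gain bound.

### 3.3 The cost of bandit feedback

Replacing $\Gamma$ by one in (2) gives
$$\Psi_0(T,M)=\min\big\{T^{m/(2\nu+m)},\ M\,n^{1/(\nu+1)}\big\}.$$

**Proposition 1.** *Suppose the rewards of all $N$ actions are observed after each round, with independent noises. Then the optimal Bayesian regret is $\Psi_0(T,M)$ up to logarithmic factors.*

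For a proof, see Appendix B.3. For slow signals with $m\ge2$ and $\nu>1$, bandit feedback therefore multiplies the optimal regret by $T^{(\nu-1)^2/(4\nu(\nu+1))}$, up to logarithms. This matters in order timing, where prices often reveal the reward of the action that was not taken.

## 4 MTGP-LR in regime-switching markets

Fix a number $\ell$ of regimes. Let $0<s_1<\dots<s_{\ell-1}<1$ have a joint density that does not depend on $T$. The jump times of a continuous-time Markov chain, conditional on their number, are an example. Put $b_j=\lfloor s_jT\rfloor$, $b_0=0$, and $b_\ell=T$. On rounds $(b_{j-1},b_j]$, the reward function is a draw $f^{(j)}$ from the prior. The draws, the vector of change times, the features, and the noise are independent.

Let $\overline y_t$ and $\overline W_t$ be the last $p$ rewards and action–context pairs, and let $\underline{\mathcal D}_t$ be the earlier data since the last reset. The LR statistic of Cartea et al. (2025) compares two Gaussian marginal likelihoods:
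$$\mathcal R_t=2\log\frac{\mathsf p(\overline y_t\mid\overline W_t)}{\mathsf p(\overline y_t\mid\overline W_t,\underline{\mathcal D}_t)}.$$
We use noise variance $\sigma^2$ in both and keep the prior fixed. The algorithm applies (1) to the data since the last reset. Once it holds $p$ observations, it resets whenever $\mathcal R_t\ge8L$. Our reset discards all data, whereas the original algorithm retains the last window.

**Theorem 3.** *Let $\beta_t=L^8$ and $p=\lceil L^A\rceil$, where $A$ is a sufficiently large constant. With probability tending to one, uniformly in $M$, the algorithm resets exactly once in each interval $(b_j,b_j+p]$, $1\le j<\ell$, it never resets elsewhere, and $R(T)\lesssim\Psi(T,M)$.*

The proof is in Appendix B.4.

## 5 Conclusion

We determined the optimal regret of the MTGP bandit at every signal speed and showed that one UCB rule attains it. Persistence can remove the dimension from the regret exponent, yet a moderate amount of persistence can make learning harder than at either extreme.

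We did not optimise the logarithmic factors, whose powers depend on $m$ and $\nu$. Theorem 3 holds in probability and for a fixed number of regimes. Its counterpart in expectation and the effect of estimating the prior remain open.

## A Preliminary results

Fix $h\in[T^{-1-1/\nu},1]$. A *cell* is a cube of diameter $h$ in a fixed grid. We use two standard facts about the features. Given $X_0$, the vector $X_u$ is Gaussian with covariance between $c\min(u,1)I$ and $C\min(u,1)I$. Also, $\mathbb E|X_u-X_0|^2\le Cu$.

**Lemma 1 (Features).** *(a) Outside a negligible event, $|x_t|\le L$ for all $t$, and the contexts visit $\lesssim V(h)$ cells.*

*(b) For all $x,z$, we have $\mathbb P[|X_u-z|\le2h\mid X_0=x]\le\omega(u):=\min\{1,Ch^m\min(u,1)^{-m/2}\}$, and*
$$\int_0^M\omega(u)\,du\le CLM/V(h).$$

*Proof.* By Gaussian tail bounds, outside a negligible event $|x_t|\le L$ and $|x_t-x_s|\le L\sqrt{|t-s|/n}$ for all $s,t$. The first inequality allows $\lesssim h^{-m}$ cells. The second allows $\lesssim1$ cells in each time interval of length $h^2$. This proves (a). The first bound in (b) follows from the Gaussian density. The integral is at most $C(Lh^2+Mh^m)$, and $M/V(h)=\max\{h^2,Mh^m\}$. □

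**Lemma 2 (Rewards).** *Let $F$ be one of the fields $f(a,\cdot)$ or $f(a,\cdot)-f(b,\cdot)$.*

*(a) On any ball of radius $d\le1$, there is a polynomial $P$ of degree at most $\lfloor\nu\rfloor$, with coefficients in the Gaussian space of $f$, such that $\|F(x)-P(x)\|_2\le Cd^\nu$.*

*(b) Put $\Lambda=L^2$. Outside a negligible event, $f$ is* regular*: for all $F$ and all $x,y\in B(0,2L)$ with $|x-y|\le3h$,*
$$|F(x)|\le L,\qquad |F(x)-F(y)|\le\Lambda(h+h^\nu),$$
*and, if $\nu>1$,*
$$|\nabla F(x)|\le\Lambda,\qquad|\nabla F(x)-\nabla F(y)|\le\Lambda(|x-y|+h^{\nu-1}).\tag{3}$$

*(c) The vector $(f(a,z))_a$ is a nondegenerate Gaussian whose law does not depend on $z$. If $\nu>1$, the same holds for $(\nabla f(a,z))_a$, and the two vectors are independent.*

*Proof.* (a) In the spectral representation of $F$, discard the frequencies $|\xi|>1/d$. For the others, replace $e^{i\xi\cdot x}$ by its Taylor polynomial at the centre of the ball. The error variance is at most
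$$C\int\min\{1,(d|\xi|)^{2\lfloor\nu\rfloor+2}\}(1+|\xi|)^{-2\nu-m}d\xi\le Cd^{2\nu}.$$

(b) Increments of $F$ over a distance $d\le3$ have standard deviation at most $Cd^{\alpha}\sqrt{\log(e+1/d)}$, with $\alpha=\min(\nu,1)$. For $1<\nu\le2$, the same holds for $\nabla F$ with $\alpha=\nu-1$. Dudley's entropy bound shows that the largest increment over the stated pairs has mean at most $CLh^\alpha$. By the Borell–TIS inequality, it exceeds $L^2h^\alpha$ only on a negligible event; see Adler and Taylor (2007). The same two inequalities bound by $L$ the suprema of $|F|$, of $|\nabla F|$ when $\nu>1$, and of the Hessian when $\nu>2$.

(c) The matrix $K^{\mathcal A}$ is positive definite, and the spectral density is positive and even. □

The next two lemmas hold for every sequence of actions and contexts.

**Lemma 3 (Counting uncertain rounds).** *There is $c_0>0$ such that, for $0<\eta\le1$ and any integer $w\ge1$, a ball of radius $c_0\eta^{1/\nu}$ contains the contexts of at most $CL(w+\eta^{-2})$ rounds $t$ with $\varphi_{t-w}(a_t,x_t)\ge\eta$.*

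*Proof.* Put $v=\lceil\eta^{-2}\rceil$. Split these rounds chronologically into groups of $v+w$. Suppose there are $J$ complete groups, and let $S_i$ be the first $v$ rounds of group $i$. Let $K$ be the prior covariance matrix on $S_1\cup\dots\cup S_J$.

For $t\in S_i$, the sets $S_1,\dots,S_{i-1}$ precede round $t-w$. Given their observations, the covariance matrix on $S_i$ therefore has trace at least $v\eta^2\ge1$. Successive Schur complements and the inequality $\det(I+B)\ge1+\operatorname{tr}B$, for $B\succeq0$, give
$$\log\det(I+\sigma^{-2}K)\ge J\log(1+\sigma^{-2}).$$

By Lemma 2(a), $K\preceq2K_1+2K_2$, where $K_1,K_2\succeq0$, the matrix $K_1$ has bounded rank and trace at most $CT$, and $\operatorname{tr}K_2\le CJvc_0^{2\nu}\eta^2$. Hence
$$\log\det(I+\sigma^{-2}K)\le\log\det(I+2\sigma^{-2}K_1)+2\sigma^{-2}\operatorname{tr}K_2\le CL+Cc_0^{2\nu}J.$$
For small $c_0$, the two displays give $J\le CL$. □

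**Lemma 4 (Uncertainty spreads along segments).** *There is $c_1\in(0,1]$ with the following property. If $\varphi_s(a,x)\ge\eta$, where $0<\eta\le1$, and $|x-y|^\nu\le c_1\eta$, then*
$$\varphi_s\big(a,\,y+\tau(x-y)\big)\ge c_1\eta$$
*for a set of $\tau\in[1/4,1/2]$ of measure at least $1/8$.*

*Proof.* Treat the design as fixed. Then $\varphi_s(a,z)=\|\Pi f(a,z)\|_2$, where $\Pi$ projects onto the orthogonal complement of the observations. Let $U$ be the unit vector along $\Pi f(a,x)$. Take $P$ from Lemma 2(a) on $B(x,|x-y|)$, and define the real polynomial
$$\pi(\tau)=\langle U,\Pi P(y+\tau(x-y))\rangle.$$
Then $\pi(1)\ge\eta-Cc_1\eta$. If the claim fails, then $|\pi|\le Cc_1\eta$ on a set of measure $1/8$. The Remez inequality states that a polynomial of degree $j$ bounded by one on such a subset of $[0,1]$ is bounded by $32^j$ on $[0,1]$; see Borwein and Erdélyi (1995). This is a contradiction for small $c_1$. □

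## B Proofs

### B.1 Proof of Theorem 1

We compare each region where the algorithm may err with a larger nearby region where every visit is informative. Lemma 3 limits the number of informative visits.

**Step 1: reduction to one scale.** Write $\beta=\max_t\beta_t$. Outside an event of probability $NT^{-11}$, the Gaussian posterior gives $|f-\vartheta_{t-1}|\le\beta_t^{1/2}\varphi_{t-1}$ at every $(a,x_t)$. Then (1) implies
$$r_t\le2\sqrt\beta\,\varphi_{t-1}(a_t,x_t)\quad\text{for all }t.\tag{4}$$
Since $\|R(T)\|_2\le CT$, the failure of (4) and all negligible events contribute $O(1)$ to the expected regret. They also contribute $O(1)$ to the expected counts below, whose totals over cells are at most $CT$. We omit these contributions.

By (4) and Lemma 3, there are $\lesssim1$ rounds with $r_t>1$, and each costs at most $L$. Differences of rewards have bounded densities, so
$$\mathbb E[r_t\mathbf 1\{r_t\le\epsilon\}]\le C\epsilon^2.\tag{5}$$
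Thus, rounds with $r_t\le T^{-1/2}$ cost $O(1)$ in total.

Fix an action $a$ and a dyadic $\epsilon\in[T^{-1/2},1]$, and put $h=\epsilon^{1/\nu}$. Call round $t$ a *mistake* if $a_t=a$ and $\epsilon/2<r_t\le\epsilon$. Let $Y$ be the number of mistakes. By (5), $\epsilon\,\mathbb E[Y]\le CTh^{2\nu}$. There are $O(L)$ pairs $(a,\epsilon)$, so it remains to prove that $\epsilon\,\mathbb E[Y]\lesssim V(h)\Gamma(h)$.

**Step 2: a direct count.** Define
$$\Delta_b=f(a,\cdot)-f(b,\cdot),\qquad G=\min_{b\ne a}\Delta_b,\qquad Z=\{x:|x|\le L,\ -\epsilon\le G(x)\le0\},$$
and put $\eta=\epsilon/(4\sqrt\beta)$. A mistake has $x_t\in Z$ and $\varphi_{t-1}(a,x_t)\ge\eta$. By Lemma 3, each cell contains $\lesssim\epsilon^{-2}$ mistakes.

If $f$ is regular and $Z$ meets a cell, then some $|\Delta_b|$ is $\lesssim h+\epsilon$ at its centre. This has probability $\lesssim h+\epsilon$. Since $f$ and $X$ are independent, Lemma 1(a) gives
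$$\epsilon\,\mathbb E[Y]\lesssim V(h)\max\{1,h^{1-\nu}\}.\tag{6}$$
This completes the proof for $\nu\le1$.

From now on, $\nu>1$. Set
$$w=\lceil\epsilon^{-2}\rceil,\qquad\rho=L^{-C_0}\min\{h,\,1/(\epsilon\sqrt n)\},$$
where $C_0\ge2$ is large enough that $(2\rho)^\nu\le c_1\eta$. We have $h/\rho\lesssim\max\{1,h^{1+\nu}\sqrt n\}$. In view of (6), it suffices to prove
$$\epsilon\,\mathbb E[Y]\lesssim V(h)\,h/\rho.\tag{7}$$
For regular $f$ and $|x-y|\le h$, inequality (3) gives
$$|\Delta_b(y)-\Delta_b(x)-\nabla\Delta_b(x)\cdot(y-x)|\le\Lambda(|x-y|^2+\epsilon).\tag{8}$$

**Step 3: a volume comparison.** For $u\in[\epsilon,\rho]$, put $d=\min\{\rho,\sqrt u\}$. Call $x\in Z$ *$u$-steep* if some $y$ with $|y-x|\le d$ has $G(y)\ge10\Lambda u$. Using the posterior from $w$ rounds earlier, define
$$\mathcal B_t=\{x\in Z:\varphi_{t-w}(a,x)\ge\eta\},\qquad\mathcal U_t=\{x:G(x)\ge\epsilon,\ \varphi_{t-w}(a,x)\ge c_1\eta\}.$$
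Let $q$ be a closed cube of diameter at most $d$ that contains a $u$-steep point, and let $q^+$ be its $d$-neighbourhood. We claim that, for regular $f$,
$$\operatorname{vol}(\mathcal B_t\cap q)\le4^m\,\frac\epsilon u\,\operatorname{vol}(\mathcal U_t\cap q^+).\tag{9}$$

Choose $y\in q^+$ with $G(y)\ge10\Lambda u$. For $x\in Z\cap q$ and $\tau\in[0,1]$, put $x^\tau=y+\tau(x-y)$. Apply (8) at $x^\tau$ to each $\Delta_b$, and use $|x-y|^2\le4u$. This gives
$$\begin{aligned}G(x^\tau)&\ge(1-\tau)G(y)+\tau G(x)-\Lambda\big(\tau(1-\tau)|x-y|^2+\epsilon\big)\\&\ge6\Lambda(1-\tau)u-2\Lambda\epsilon.\end{aligned}$$
Hence $G(x^\tau)\ge\epsilon$ whenever $1-\tau\ge\epsilon/(2u)$, and in particular for $\tau\le1/2$.

Consider a ray from $y$ that meets $\mathcal B_t\cap q$. Let $x$ be the farthest point of the intersection, and put $D=|x-y|$. The intersection lies at distances in $[(1-\epsilon/(2u))D,D]$, so its measure in polar coordinates is at most $D^m\epsilon/(2u)$. By Lemma 4, the same ray meets $\mathcal U_t\cap q^+$ in polar measure at least $(D/4)^{m-1}D/8$. Integrating over rays proves (9).

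**Step 4: points that are not steep are rare.** We claim that, for every cell $Q$ and every $u\in[\epsilon,\rho]$,
$$\mathbb P[f\text{ is regular and some point of }Z\cap Q\text{ is not }u\text{-steep}]\lesssim hu/\rho.\tag{10}$$
Put $\theta=u/d=\max\{u/\rho,\sqrt u\}$. Then $d\le\theta\le1$, $h^{\nu-1}\le\theta$, and $\theta^2\le u/\rho$.

Suppose $x\in Z\cap Q$ is not $u$-steep. By (8),
$$\max_{|v|\le d}\ \min_{b\ne a}\{\Delta_b(x)+\nabla\Delta_b(x)\cdot v\}\le12\Lambda u.$$
The minimax theorem gives a probability vector $\lambda$ such that $\Delta_\lambda=\sum_b\lambda_b\Delta_b$ satisfies $\Delta_\lambda(x)+d|\nabla\Delta_\lambda(x)|\le12\Lambda u$. Every $\Delta_b(x)$ is at least $-\epsilon$, so
$$\sum_b\lambda_b|\Delta_b(x)|\lesssim u,\qquad|\nabla\Delta_\lambda(x)|\lesssim\theta.$$

Rescale $\lambda$ so that its largest entry is $\lambda_{b_0}=1$, and round the other entries down to multiples of $\theta$. Both bounds persist. There are at most $C\theta^{1-j}$ resulting vectors with $j$ nonzero entries. For each nonzero entry, $|\Delta_b(x)|\lesssim u/\theta=d$.

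Put $d'=\min\{h,\theta\}\ge d$. Take a $d'$-net of $Q$ with at most $C(h/d')^m$ points, and let $z$ be the net point nearest to $x$. By (3),
$$|\Delta_b(z)|\lesssim d'\ \text{ if }\lambda_b>0,\qquad|\Delta_\lambda(z)|\lesssim\theta d',\qquad|\nabla\Delta_\lambda(z)|\lesssim\theta.$$
Fix $(z,\lambda)$, and consider the vector formed by the $j-1$ values $\Delta_b(z)$ with $\lambda_b>0$ and $b\ne b_0$, the value $\Delta_\lambda(z)$, and the gradient $\nabla\Delta_\lambda(z)$. Its density is uniformly bounded, by Lemma 2(c) and because $\lambda_{b_0}=1$. The displayed event therefore has probability $\lesssim(d')^{j}\theta^{m+1}$. A union bound over $(z,\lambda)$ gives, up to logarithms,
$$\max_{j\ge1}\Big(\frac h{d'}\Big)^m\theta^{1-j}(d')^j\theta^{m+1}\le\max\{h,\theta\}^m\,\theta\,\min\{h,\theta\}\le h\theta^2\le\frac{hu}\rho.$$
This proves (10).

**Step 5: from volumes to rounds.** For regular $f$ and a cell $Q$ that meets $Z$, let $u_Q$ be the largest dyadic $u\in[\epsilon,\rho]$ for which all points of $Z\cap Q$ are $u$-steep. If there is none, put $u_Q=\epsilon$. Then
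$$\mathbb P[f\text{ regular},\ Z\cap Q\ne\emptyset,\ u_Q=u]\lesssim hu/\rho.\tag{11}$$
If $2u\le\rho$, this follows from (10) at level $2u$. Otherwise, it follows from the bound $\lesssim h$ in Step 2.

Let $Q^+$ be the $h$-neighbourhood of $Q$. We show that the expected number of mistakes in $Q$, given $f$, is
$$\lesssim\frac1{\epsilon\,u_Q}\,\mathbb P[Q^+\text{ contains a context}].\tag{12}$$
If $u_Q=\epsilon$, this is the count in Step 2. Otherwise, partition $Q$ into equal cubes $q$ of diameter in $[d/2,d]$, where $d$ corresponds to $u_Q$. The sets $q^+$ have bounded overlap.

For $t>w$, condition on $f$ and on the history up to round $t-w$. The sets $\mathcal B_t$ and $\mathcal U_t$ are then fixed, while $x_t$ is Gaussian with covariance at least
$$c\min\{w/n,1\}I\succeq c(L^2\rho)^2I.$$
Outside a negligible event, $x_t$ is within Mahalanobis distance $L$ of its mean. If $q$ meets that region, the density of $x_t$ varies by a factor of at most two on $q^+$. Summing (9) over the cubes $q$ that meet $Z$ gives, up to the negligible event,
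$$\mathbb P[x_t\in\mathcal B_t\cap Q\mid f]\le C\frac\epsilon{u_Q}\,\mathbb P[x_t\in\mathcal U_t\cap Q^+\mid f].$$

Every mistake has $x_t\in\mathcal B_t$, because posterior variances decrease. Moreover, $x_t\in\mathcal U_t$ implies $\varphi_{t-w}(a_t,x_t)\ge c_1\eta$. This is the definition if $a_t=a$. If $a_t\ne a$, then $r_t\ge\epsilon$ and (4) applies. By Lemma 3, there are $\lesssim\epsilon^{-2}$ rounds with $x_t\in\mathcal U_t\cap Q^+$. This proves (12) for the rounds $t>w$. By (5), mistakes in the first $w$ rounds cost $O(1)$ in total.

Finally, combine (11) and (12), sum over the $O(L)$ values of $u$, and sum over cells using Lemma 1(a). This gives (7). □

### B.2 Proof of Theorem 2

**Step 1: a local testing bound.** For a scale $h$ to be chosen, put
$$\epsilon=h^\nu/L,\qquad w=\lceil\epsilon^{-2}\rceil,\qquad G=f(1,\cdot)-\max_{b\ne1}f(b,\cdot).$$
Fix a centre $z$. Call a round *cheap* if $x_t\in B(z,h)$ and $G(x_t)\ge-2\epsilon$. Call it *critical* if it is among the first $w$ cheap rounds, $x_t\in B(z,h/2)$, and $G(x_t)\le-\epsilon$. The number $A_z\le w$ of critical rounds depends only on $(X,f)$. We prove that
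$$\mathbb E[R(T)]\ge c\,\epsilon\,h^{-m}\int_{|z|\le2}\mathbb E[A_z]\,dz-o(1).\tag{13}$$

Let $\psi$ be smooth, with $0\le\psi\le1$, equal to one on $B(0,1/2)$, and supported in $B(0,1)$. Let $g$ equal $3\epsilon\psi((\cdot-z)/h)$ for action 1 and zero for the other actions. Given $X$, let $\Phi_z(f)$ be the expected regret from rounds with $x_t\in B(z,h)$ when the reward function is $f$.

Fix $(X,f)$ with $A_z\ge1$, and compare the reward functions $f$ and $f+g$. Stop at the last critical round or at the $2w$-th play of action 1 in $B(z,h)$, whichever comes first. Let $\mathcal E$ be the event that, by this time, action 1 has been played $2w$ times in the ball or in at least half of the critical rounds.

Under $f$, the event $\mathcal E$ entails regret at least $\epsilon A_z/2$ in the ball, because at most $w$ of the rounds so far are cheap. Under $f+g$, its complement entails the same regret. The Kullback–Leibler divergence between the stopped histories is at most $2w(3\epsilon)^2/(2\sigma^2)\le18/\sigma^2$. The Bretagnolle–Huber inequality, $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (see Lattimore and Szepesvári, 2020), gives
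$$\Phi_z(f)+\Phi_z(f+g)\ge c\,\epsilon A_z.\tag{14}$$

The Cameron–Martin norm of the prior is equivalent to the Sobolev norm of order $\nu+m/2$. Thus, $\|g\|\le C\epsilon h^{-\nu}=C/L$. The Cameron–Martin formula states that
$$\mathbb E[\Phi_z(f)]=\mathbb E\big[\Phi_z(f+g)\,e^{-\xi-\|g\|^2/2}\big],$$
where $\xi\sim\mathcal N(0,\|g\|^2)$ is a linear functional of $f$. The event $\{\xi>1\}$ is negligible, so (14) gives $\mathbb E[\Phi_z(f)]\ge c\epsilon\,\mathbb E[A_z]$ up to an error smaller than every power of $T$. Each round is counted by a set of centres of volume $Ch^m$. Integrating over $z$ proves (13).

**Step 2: the bound $\Psi_0$.** Choose $h$ such that $Th^{2\nu}=V(h)$. This common value is $\Psi_0$. By Lemma 1(b), the expected number of contexts within distance $2h$ of $x_t$ is at most
$$1+2n\int_0^M\omega(u)\,du\le1+CLh^{-2\nu}=o(w).$$
With probability at least $c$, therefore, $|x_t|\le1$ and there are at most $w$ such contexts. Given $X$, the event $G(x_t)\in[-2\epsilon,-\epsilon]$ has probability at least $c\epsilon$. When both events occur, round $t$ is critical for every $z\in B(x_t,h/2)$. Hence (13) gives
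$$\mathbb E[R(T)]\ge cT\epsilon^2-o(1)\gtrsim\Psi_0.$$

**Step 3: choice of scale.** Let $h$ attain the maximum in (2). If $\Gamma(h)<L^{3\nu}$, then $\Psi\lesssim\Psi_0$ and we are done. Otherwise, $\nu>1$. Replace $h$ by $\min\{h,n^{-1/(4\nu)}\}$, which decreases neither $V$ nor $\Gamma$. Now
$$L^{3\nu}\le\Gamma(h)=h^{1+\nu}\sqrt n\le h^{1-\nu}.$$
In particular, $h$ and $h^{\nu-1}$ are at most $L^{-3}$. The distance $\rho=\sqrt{w/n}$ satisfies
$$L^2\epsilon\le\rho\le2Lh/\Gamma(h)=o(h).$$
It suffices to prove that $\mathbb E[R(T)]\gtrsim V(h)h/\rho$.

**Step 4: the first arrival at a boundary.** Fix $|z|\le2$. The expected time that $X$ spends in $\overline B(z,2h)$ during $[0,M/2]$ is at least $cMh^m$. By Lemma 1(b) and the strong Markov property, $X$ hits this ball by time $M/2$ with probability at least $ch^mV(h)/L$. Starting inside the ball has probability $O(h^m)$, which is of smaller order because $V(h)\ge L^3$.

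Consequently, we can choose $e\in\{e_1,-e_1\}$, where $e_1$ is the first basis vector, such that the following event has probability at least $ch^mV(h)/L$: the process starts outside the ball and first hits it by time $M/2$, at a point $x$ with $(x-z)\cdot e\le0$.

Independently, by Lemma 2(b) and (c), with probability at least $ch$ the function $f$ is regular and satisfies
$$|f(1,z)-f(2,z)|\le h/100,\qquad|\nabla f(1,z)-\nabla f(2,z)-e|\le10^{-3},$$
as well as $f(b,z)\le f(2,z)-1$ for all $b\ge3$. On $B(z,3h)$, regularity then gives $G=f(1,\cdot)-f(2,\cdot)$, $|\nabla G-e|\le1/500$, and
$$|G(x)-(x-z)\cdot e|\le h/50.\tag{15}$$

Consider the curve that goes from the hitting point along the sphere to $z-2he$, and then straight to $z+he/10$. Its first part is empty when $m=1$. With probability at least $c$, the process follows this curve to within $h/100$ during a time $h^2$. Indeed, after rescaling, its drift is $O(h)$ and the curves have uniformly bounded energy, so the Brownian tube probabilities are bounded below.

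Let $\zeta$ be the first time at which $X\in\overline B(z,h)$ and $G(X)\ge-2\epsilon$. On the tube event, (15) implies
$$\zeta\le M/2+h^2,\qquad|X_\zeta-z|\le h/4,\qquad G(X_\zeta)=-2\epsilon.\tag{16}$$
Condition on $f$ and on the path up to $\zeta$, and assume only (16). No cheap round precedes $\zeta$. The interval $[\zeta,\zeta+\rho^2)$ contains $w$ rounds and ends before $M$. Each of these rounds is critical if its context lies in
$$\{x\in B(X_\zeta,\rho):-2\epsilon\le G(x)\le-\epsilon\}.$$
This set has volume at least $c\epsilon\rho^{m-1}$. For the rounds in the second half of the interval, the transition density is at least $c\rho^{-m}$ on it. The conditional mean of $A_z$ is therefore at least $cw\epsilon/\rho$.

Multiplying the three estimates gives $\mathbb E[A_z]\gtrsim h\cdot h^mV(h)\cdot w\epsilon/\rho$. Since $w\epsilon^2\ge1$, inequality (13) yields $\mathbb E[R(T)]\gtrsim V(h)h/\rho$. □

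### B.3 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** If $\Gamma(h)>1$, then $\nu>1$ and $h^{1+\nu}\sqrt n>1$, so $V\Gamma\le Mh^{\nu-1}\sqrt n\le Th^{2\nu}$. Thus, $\Psi$ is the larger of $\Psi_0$ and the supremum of $V\Gamma$ over $\{\Gamma>1\}$.

For $M=1$, we have $V=h^{-\min(m,2)}$. When $\nu>1$, the supremum is attained at $h=T^{-1/(4\nu)}$. Together with $(\nu+1)^2\ge4\nu$, this proves (i). For $M=T$, we have $\Gamma=1$, which gives the first claim of (ii).

For any $M$, we have $V\le h^{-m}$ and $V\le(Mh^{-2-m})^{1/2}$. On $\{\Gamma>1\}$, it follows that
$$V\Gamma\le\min\{Th^{2\nu},\ h^{1-\nu-m},\ \sqrt T\,h^{\nu-m/2}\}.$$
If $\nu\le m/2$, the first and third terms bound this by $T^{m/(2\nu+m)}$, which completes (ii).

Under the conditions of (iii), the second and third terms cross at $h=T^{-1/(4\nu+m-2)}$. Their common value is attained by $V\Gamma$ when $M=h^{2-m}$. The resulting exponent exceeds the slow and fast exponents by
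$$\frac{(3\nu-1)(m-2)}{4\nu(4\nu+m-2)}\qquad\text{and}\qquad\frac{(2\nu-m)(\nu-1)}{(2\nu+m)(4\nu+m-2)},$$
respectively. Both are positive, and $\Psi_0\le T^{m/(2\nu+m)}$ for every $M$. This proves (iii). □

**Proof of Proposition 1.** For the lower bound, repeat Steps 1 and 2 of Appendix B.2, and call every round in $B(z,h)$ cheap. The divergence is then bounded regardless of the actions.

For the upper bound, play the action with the largest posterior mean. Given $X$, each reward difference at $x_t$ is the sum of its posterior mean $\widehat\Delta$ and an independent error $e$. Both are centred Gaussians, and the sum of their variances is a fixed positive number. Misranking the pair costs at most $|e|\mathbf 1\{|\widehat\Delta|\le|e|\}$, whose mean is at most $C\operatorname{Var}(e)$. Hence
$$\mathbb E[r_t\mid X]\le C\sum_a\varphi_{t-1}^2(a,x_t).$$
By Lemmas 1(a) and 3, the number of rounds with $\varphi_{t-1}(a,x_t)\ge h^\nu$ is $\lesssim\min\{T,V(h)h^{-2\nu}\}$. Summing over dyadic values of $h^\nu\ge T^{-1/2}$ gives $\mathbb E[R(T)]\lesssim\Psi_0$. □

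### B.4 Proof of Theorem 3

Use cells of diameter $h=L^{-A_0}$, with $A_0$ large enough that $\Lambda(h+h^\nu)\le L^{-3}$. Within a cell, increments of each reward are then at most $L^{-3}$ in standard deviation. For regular draws, the same bound holds pathwise. Put $v=\lceil L^4\rceil$. Choose $A$ so that, among any $p$ contexts in $B(0,L)$, some cell contains at least $Nv$.

**Step 1: no false alarms.** For each $j$ and $u$, define the *run* $(j,u)$. It starts (1) with no data after round $u$, faces $f^{(j)}$ with the actual contexts and noise, and never resets. Given $X$, its posterior is exact.

The actions are functions of past observations. The density of a window of rewards is therefore the Gaussian marginal likelihood at the realised design. In each run, it follows that $e^{\mathcal R_t/2}$ is a likelihood ratio with mean one, so $\mathbb P[\mathcal R_t\ge8L]\le T^{-4}$. With probability $1-O(T^{-2})$, no run ever reaches the threshold.

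By Jensen's inequality, a conditional expectation of a centred Gaussian is sub-Gaussian with the same variance proxy. Thus, outside a negligible event, all runs satisfy
$$|\vartheta_t(a,x_s)|\le L,\qquad|\vartheta_t(a,x_s)-\vartheta_t(a,x_{s'})|\le L^{-2}\tag{17}$$
for all $t$, $a$, and all contexts $x_s,x_{s'}$ in a common cell.

**Step 2: the old regime is known near the change.** With probability tending to one, all regimes last more than $2p$ rounds. Suppose inductively that, at round $b_j$, the algorithm is following a run $(j,u)$ with $u\in[b_{j-1},b_{j-1}+p]$. Let $Q$ be the cell visited most often during $(b_j,b_j+p]$.

By Lemma 3, there is a deterministic integer $J\lesssim1$ such that fewer than $J$ rounds of this run have $\varphi_{s-1}(a_s,x_s)\ge L^{-3}$. Mark the first $J$ visits to each cell after round $b_{j-1}+p$. There are $\lesssim1$ marked rounds, and they depend only on $X$ and $b_{j-1}$. Since $s_j$ has a conditional density that does not depend on $T$, the window $(b_j,b_j+p]$ contains no marked round with probability tending to one.

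In that case, the run visited $Q$ at least $J$ times by round $b_j$. At one of these visits, $\varphi_{s-1}(a_s,x_s)<L^{-3}$. By (1), (17), and $\beta^{1/2}=L^4$, every action then had $\varphi_{s-1}(a,x_s)\le3L^{-3}$. Hence
$$\varphi_{b_j}(a,x)\le4L^{-3}\qquad\text{for all }a\text{ and all }x\in Q.\tag{18}$$

**Step 3: detection.** Condition on $X$, the change times, and the history up to $b_j$. Continue (1) through the window without resetting; an earlier reset would already be a detection. Let $P_1$ be the law of the window's rewards under a fresh prior draw, which is their true law. Let $P_0$ be their law under a draw from the algorithm's posterior at $b_j$. Then $dP_1/dP_0=\exp(\mathcal R_{b_j+p}/2)$.

Let $\mathcal E$ be the event that some action $a$ is played at least $v$ times in $Q$ during the window, and that the mean of its first $v$ residuals $y_s-\vartheta_{b_j}(a,x_s)$ exceeds $1/L$ in absolute value. By (18) and Gaussian tail bounds, $P_0(\mathcal E)\le e^{-cL^2}$.

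Under $P_1$, some action is played $v$ times in $Q$, by the choice of $p$. Let $x$ be the first context of the window in $Q$. The new rewards have bounded densities, so with probability $1-O(1/L)$,
$$|f^{(j+1)}(a,x)-\vartheta_{b_j}(a,x)|>2/L\quad\text{for every }a.$$
By regularity and (17), these differences vary by $O(L^{-2})$ over the contexts in $Q$. The noise averages are $o(1/L)$ in probability. Thus, $P_1(\mathcal E)\to1$, and
$$P_1(\mathcal R_{b_j+p}<8L)\le P_1(\mathcal E^c)+e^{4L}P_0(\mathcal E)\to0.$$
The algorithm therefore resets at some $u\in(b_j,b_j+p]$. By Step 1, it then follows the run $(j+1,u)$ until $b_{j+1}$. This completes the induction.

**Step 4: regret.** Let $R^{(j,u)}$ be the total regret of the run $(j,u)$. On the events above,
$$R(T)\le\ell pL+\sum_{j=1}^{\ell}\ \sum_{u=b_{j-1}}^{b_{j-1}+p}R^{(j,u)}.$$
The features are stationary, and the runs are independent of the change times. Theorem 1 therefore shows that each summand has mean $\lesssim\Psi(T,M)$. There are $\lesssim1$ summands. Markov's inequality, with one more factor $L$, completes the proof. □
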